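# HOW ROUGH CAN A PATH OF LOCAL MINIMIZERS BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robinson's persistence theorem makes a path of unique local minimizers continuous, and uniform quadratic growth is known to make it Hölder continuous of order 1/2. We determine how much more is true. For a one-parameter problem that is weakly convex with constant $\rho$ and has uniform quadratic growth with constant $\mu$, the variation index and the Hausdorff dimension of the path are at most

$$\frac{2}{\max\{1,\;2-\log_2(1+\rho/\mu)\}}.$$

This bound is best possible for every ratio $\rho/\mu$ when the number of variables is unrestricted. With one variable and an unrestricted ratio, the best bound on the variation index is 3/2. Both results come from an exact description of the pairs of minimizer and marginal function that can occur. For nonlinear programs with uniform quadratic growth and the Mangasarian-Fromovitz condition, $C^2$ data force variation index 1, while $C^{1,1}$ data allow a path of dimension 2.

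## 1. Introduction.

A basic concern of parametric optimization is the motion of a minimizer as its problem is deformed. Building on Berge [4], Robinson [17] showed that a bounded strict local minimizing set survives perturbation if an abstract constraint qualification holds at one of its points. The local marginal function is then continuous, and the local minimizers are upper semicontinuous. His paper ends by pointing to second-order conditions, and to the further question of how fast the minimizers move.

The standard answer is that quadratic growth and a constraint qualification give a Hölder estimate of order 1/2. Results of this kind are due to Alt [1], Gfrerer [9] and Klatte [12], among others, and are surveyed by Bonnans and Shapiro [6]. An example in [16] shows that the order cannot be raised uniformly, even for strongly convex quadratic programs. That example is nevertheless Lipschitzian at each individual parameter value, as Mestres, Allibhoy and Cortés [14] explain. The Hölder estimate leaves room for much worse behavior, up to a path of dimension two.

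Paths of infinite length are known in related settings. Bolte and Pauwels [5], following Torralba, obtain one as a regularization parameter tends to zero. Gruber and Sorger [10] show that typical shadow boundaries of convex bodies in $R^3$ have infinite length, although their dimension is one. We know of no earlier determination of the roughness that is possible when the growth constant stays fixed.

Our purpose is to find that roughness exactly. The idea is to treat the two objects in Robinson's theorem together, since the bending of the marginal function limits the oscillation of the minimizer. Section 2 expresses this by a necessary and sufficient inequality. Section 3 contains the main result. The extreme dimension increases from 1 to 2 as the ratio of nonconvexity to growth increases from 0 to 1, and beyond that ratio the order 1/2 can be exact at every parameter value. Section 4 finds a different limit for problems in one variable, and Section 5 treats ordinary nonlinear programs.

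We close this section with notation, taken from [17] where possible. Let $f:R\times R^n\to(-\infty,+\infty]$ be lower semicontinuous, let $G\subset R^n$ be bounded, open and convex, and put

$$g(p,x):=f(p,x)+\psi_{\mathrm{cl}\,G}(x),\qquad \eta(p):=\inf_x g(p,x),$$

where $\psi$ denotes an indicator function. Given an open interval $U$ and constants $\mu,\rho>0$, we consider two hypotheses.

**(QG)** There is a map $y:U\to G$ such that for each $p\in U$ the value $\eta(p)=g(p,y(p))$ is finite and
$$g(p,x)\ge \eta(p)+\tfrac{\mu}{2}|x-y(p)|^2\quad\text{for all }x.$$

**(WC)** For some $K\ge0$, the function $g(p,x)+\frac{\rho}{2}|x|^2+\frac K2p^2$ is convex on $U\times R^n$.

Under (QG), $\{y(p)\}$ is a strict local minimizing set with respect to $G$. No growth is required of tilted problems. Hypothesis (WC) is weak convexity. As recalled in Section 5, a $C^2$ program satisfying a constraint qualification acquires it by exact penalization. Throughout, $\kappa:=\rho/\mu$.

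For $q\ge1$, the *$q$-variation* of $y$ on a compact interval $J$ is the supremum of $(\sum|y(t_i)-y(t_{i-1})|^q)^{1/q}$ over all partitions of $J$. The *variation index* $v(y)$ is the infimum of those $q\ge 1$ for which this is finite for every compact $J\subset U$. Thus $v(y)>1$ implies infinite length. A continuous path of finite $q$-variation has a Hölder parametrization of order $1/q$, so the Hausdorff dimension satisfies $\dim y(U)\le v(y)$.

## 2. Minimizers and marginal functions: a three-point criterion.

In this section we identify the pairs $(y,\eta)$ compatible with our hypotheses. For $a<b$ and a real function $\theta$, write

$$e(a,b):=\frac{|y(b)-y(a)|^2}{b-a},\qquad \theta[a,b]:=\frac{\theta(b)-\theta(a)}{b-a}.$$

The criterion is that for all $a<s<b$ in $U$,

$$e(a,s)+e(s,b)\le(1+\kappa)\,e(a,b)+\theta[s,b]-\theta[a,s].\tag{2.1}$$

Its sufficiency is a second-order counterpart of Komiya's inverse of the Maximum Theorem [13]. Its necessity may be compared with the theorem of Benko and Rockafellar [3] that strong variational sufficiency, with a constraint qualification, makes the marginal function weakly convex.

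**THEOREM 2.1:** *a. If $f$ satisfies* (QG) *and* (WC)*, then* (2.1) *holds with $\theta(p)=(2\eta(p)+Kp^2)/\mu$.*

*b. Conversely, let $y:U\to G$ and $\theta:U\to R$ satisfy* (2.1)*. Then there is a lower semicontinuous $f$, finite and continuous on $U\times R^n$, that satisfies* (QG) *and* (WC) *with $K=0$, minimizer $y$ and marginal function $\eta=\mu\theta/2$.*

PROOF: Put

$$Q_s(x):=\tfrac\mu2\theta(s)+\tfrac\mu2|x-y(s)|^2+\tfrac\rho2|x|^2,\qquad \gamma(s):=Q_s(y(s)).$$

Given $a<s<b$, write $s=\lambda a+(1-\lambda)b$, and set $\bar x:=\lambda y(a)+(1-\lambda)y(b)$ and $w:=\lambda(1-\lambda)(b-a)$. Expansion gives

$$\begin{aligned}
\lambda\theta(a)+(1-\lambda)\theta(b)-\theta(s)&=w\,(\theta[s,b]-\theta[a,s]),\\
\lambda|y(a)|^2+(1-\lambda)|y(b)|^2-|\bar x|^2&=w\,e(a,b),\\
|\bar x-y(s)|^2&=w\,(e(a,s)+e(s,b)-e(a,b)).
\end{aligned}$$

Hence (2.1) is equivalent to

$$Q_s(\bar x)\le\lambda\gamma(a)+(1-\lambda)\gamma(b).\tag{2.2}$$

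For (a), let $F$ be the convex function in (WC). By (QG) we have $F(s,\cdot)\ge Q_s$ and $F(t,y(t))=\gamma(t)$, so (2.2) follows from convexity.

For (b), fix $s\in U$ and $u\in\mathrm{cl}\,G$. Let $\ell$ be the affine function tangent to $Q_s$ at $u$, and put $d(t):=\gamma(t)-\ell(y(t))$. Since $\ell\le Q_s$, we have $d(s)\ge0$, and (2.2) gives $\lambda d(a)+(1-\lambda)d(b)\ge0$. This means that

$$\frac{d(a)}{a-s}\le\frac{d(b)}{b-s}\qquad\text{whenever }a<s<b.$$

Choose $\sigma$ between the supremum of the left side and the infimum of the right side. The affine function $A_{s,u}(t,x):=\ell(x)+\sigma(t-s)$ then satisfies

$$A_{s,u}(s,u)=Q_s(u),\qquad A_{s,u}(t,y(t))\le\gamma(t)\quad(t\in U).$$

Let $F$ be the supremum of all the $A_{s,u}$. It is convex and lower semicontinuous. The gradients of the functions $\ell$ have a common bound $C$, so $F(t,x)\le\gamma(t)+C|x-y(t)|$ for $t\in U$. Thus $F$ is finite, and therefore continuous, on $U\times R^n$. Moreover $F(s,\cdot)\ge Q_s$ on $\mathrm{cl}\,G$, with equality at $y(s)$. The function $f:=F-\frac\rho2|x|^2$ has the required properties, and the proof is complete.

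The problems produced in (b) satisfy all the hypotheses of [17, Theorem 3.3] at every $p_0\in U$. Each amounts to minimizing the fixed quadratic $z-\frac\rho2|x|^2$ over parallel sections of one closed convex set, the epigraph of $F$.

We shall also need the classical estimates, which follow quickly from the criterion.

**LEMMA 2.2:** *Under* (QG) *and* (WC)*, for each compact interval $J\subset U$ there is a constant $C$ with $e(a,s)+|\theta[a,s]|\le C$ for all $a<s$ in $J$.*

PROOF: On compact subintervals of $U$, $\theta$ is bounded below because $g$ is lower semicontinuous and $\mathrm{cl}\,G$ is compact. It is bounded above by (2.2). Fix $a_0,b_0\in U$ strictly to the left and right of $J$. Applied to $(a,s,b_0)$, inequality (2.1) bounds $e(a,s)+\theta[a,s]$ above. Applied to $(a_0,a,s)$, it bounds $e(a,s)-\theta[a,s]$ above. This proves the lemma.

## 3. Roughness of local minimizers: main result.

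Inequality (2.1) allows the sum of the quantities $e$ over a grid to grow by a factor of about $1+\kappa$ at each bisection. We show here that this determines the worst behavior of $y$. The examples use Kahane's quasi-helices [11]. The following lemma is known, in a quantitative form due to Talagrand [19], and we include a short proof for completeness.

**LEMMA 3.1:** *For $0<\beta<2$ and $\varepsilon>0$ there are $n$ and $y:R\to R^n$ with*

$$|t-s|^\beta\le|y(t)-y(s)|^2\le(1+\varepsilon)|t-s|^\beta\quad\text{for all }s,t.\tag{3.1}$$

PROOF: For $d>0$ and each integer $k$, let $w_k(t):=e^{-kd\beta/2}(\exp(ie^{kd}t)-1)$. With $h=|t-s|>0$ and $u_k=\log h+kd$, we have

$$|w_k(t)-w_k(s)|=h^{\beta/2}m(u_k),\qquad m(u):=2|\sin(e^u/2)|\,e^{-\beta u/2}.$$

The function $m$ is continuous and decays exponentially as $|u|\to\infty$. Therefore $d\sum_k m(u_k)^2\to\int m^2>0$ as $d\to0$, uniformly in $h$. Fix a small $d$.

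Let $y$ have $N$ complex coordinates, the $j$th being the sum of the $w_k$ with $k\equiv j \pmod N$. Then $h^{-\beta}|y(t)-y(s)|^2$ differs from $\sum m(u_k)^2$ by at most $\sum_{|k-l|\ge N}m(u_k)m(u_l)$. In each term of this sum, one of $|u_k|,|u_l|$ is at least $Nd/2$. The sum therefore tends to zero as $N\to\infty$, uniformly in $h$. Taking $N$ large and rescaling $y$ proves the lemma.

**THEOREM 3.2:** *Let $\rho,\mu>0$, and put $\alpha:=\max\{1,\,2-\log_2(1+\kappa)\}$.*

*a. If $f$ satisfies* (QG) *and* (WC)*, then for each $[A,B]\subset U$,*

$$\int_A^{B-h}|y(t+h)-y(t)|^2\,dt=O(h^\alpha)\quad\text{as }h\downarrow0,\tag{3.2}$$

*and $\dim y(U)\le v(y)\le2/\alpha$.*

*b. Suppose that $\alpha<\beta<2$, or that $\kappa>1$ and $\beta=1$. Then for some $n$ there is an $f$ satisfying* (QG) *and* (WC) *on $U=(0,1)$, finite and continuous on $U\times R^n$, for which $\eta\equiv0$ and*

$$|t-s|^\beta\le|y(t)-y(s)|^2\le2|t-s|^\beta\qquad(s,t\in U).$$

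*For this problem $\dim y(U)=v(y)=2/\beta$. Hence none of the exponents in* (a) *can be improved by an amount independent of $n$.*

PROOF: For (a), take $C$ from Lemma 2.2 for $J=[A,B]$, and put

$$E(h):=\frac1h\int_A^{B-h}e(t,t+h)\,dt .$$

The integral in (3.2) equals $h^2E(h)$, and $E(h)\le C(B-A)/h$.

For $2h\le B-A$, apply (2.1) to $(t,t+h,t+2h)$ and integrate over $A\le t\le B-2h$. The left side is at least $2hE(h)-2Ch$. The terms in $\theta$ cancel except on two intervals of length $h$, so they contribute at most $2Ch$. Consequently $E(h)\le(1+\kappa)E(2h)+2C$, or equivalently

$$E(h)+2C/\kappa\le(1+\kappa)\,\bigl(E(2h)+2C/\kappa\bigr).$$

Iteration gives $E(h)=O(h^{-\log_2(1+\kappa)})$. Together with $E(h)=O(1/h)$, this proves (3.2).

If $\alpha=1$, Lemma 2.2 already gives $v(y)\le2$. Otherwise take $2/\alpha<q\le2$. The passage from (3.2) to finite $q$-variation is a known embedding (see [8]), which can be proved as follows.

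Divide $J$ into $2^k$ cells of equal length $h_k$, and let $y_k$ be the step function obtained by averaging $y$ on each cell. Then

$$\int_J|y-y_k|^2=\sum_{I}\frac1{2h_k}\iint_{I\times I}|y(t)-y(s)|^2\,ds\,dt\le\frac1{h_k}\int_0^{h_k}h^2E(h)\,dh=O(2^{-k\alpha}).$$

Hence the $2^k$ values $c_I$ of $y_k-y_{k-1}$ satisfy $\sum|c_I|^2=O(2^{k(1-\alpha)})$. By Hölder's inequality, $\sum|c_I|^q=O(2^{k(1-q\alpha/2)})$.

In any partition, each cell takes part in at most two nonzero increments of this step function. Its $q$-variation is therefore $O(2^{k(1/q-\alpha/2)})$, which is summable in $k$. The $q$-variation is a seminorm, lower semicontinuous under pointwise convergence, and $y_k\to y$ uniformly. So $y$ has finite $q$-variation on $J$, proving (a).

For (b), either assumption gives $2^{2-\beta}<1+\kappa$. Choose $\varepsilon\in(0,1]$ with $(1+\varepsilon)2^{2-\beta}\le1+\kappa$, and take $y$ from Lemma 3.1. Since $t^{\beta-1}$ is concave for $t>0$,

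$$\begin{aligned}
e(a,s)+e(s,b)&\le(1+\varepsilon)\bigl((s-a)^{\beta-1}+(b-s)^{\beta-1}\bigr)\\
&\le(1+\varepsilon)2^{2-\beta}(b-a)^{\beta-1}\le(1+\kappa)\,e(a,b).
\end{aligned}$$

Thus (2.1) holds with $\theta=0$. Theorem 2.1(b), with $G$ a ball containing $y([0,1])$, supplies $f$.

The upper bound in (3.1) gives $v(y)\le2/\beta$. The lower bound shows that $y^{-1}$ maps sets of diameter $r$ to sets of diameter at most $r^{2/\beta}$, so $\dim y(U)\ge2/\beta$. The proof of Theorem 3.2 is complete.

In particular, an arbitrarily small ratio of nonconvexity to growth permits a minimizer that has infinite length on every interval of parameters, while the optimal value does not change at all.

## 4. Problems in one variable: a smaller exponent.

We now fix $n$ and leave $\kappa$ free. For each $\beta\in(1,2)$ there is a planar curve of von Koch type with

$$c_1|t-s|^\beta\le|y(t)-y(s)|^2\le c_2|t-s|^\beta\qquad(0\le s,t\le1)$$

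for some $c_1,c_2>0$; see [2, §4]. Such a curve satisfies (2.1) with $\theta=0$ and $1+\kappa=2c_2/c_1$. For each $n\ge2$, therefore, the supremum of $v(y)$ is 2.

For $n=1$ an oscillating path must revisit its values. At each return the term $e(a,b)$ vanishes, and only the marginal function is left to balance (2.1). The resulting exponent also occurs in the true self-repelling motion of Tóth and Werner [20], although our argument is deterministic.

**THEOREM 4.1:** *Let $n=1$.*

*a. If $f$ satisfies* (QG) *and* (WC)*, then $v(y)\le3/2$, whatever the value of $\kappa$.*

*b. For each $q<3/2$ there are $\rho,\mu>0$ and an $f$ satisfying* (QG) *and* (WC)*, finite and continuous on $U\times R$, for which $v(y)>q$.*

PROOF: For (a), fix $J$ and $C$ as in Lemma 2.2. An *upcrossing* of $(c,c+\delta)$ is an interval $[u,u']\subset J$ with $y(u)=c$, $y(u')=c+\delta$, and $y$ strictly between these values on $(u,u')$. Downcrossings are defined similarly.

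By continuity there are finitely many upcrossings. List their endpoints as $t_0<t_1<\dots<t_{2k-1}$. Since $e(t_{i-1},t_{i+1})=0$, inequality (2.1) gives

$$e(t_{i-1},t_i)\le\theta[t_i,t_{i+1}]-\theta[t_{i-1},t_i]\qquad(1\le i\le2k-2).$$

The right sides sum to at most $2C$, and $e(t_{2k-2},t_{2k-1})\le C$. Hence the lengths $\tau$ of the upcrossings satisfy $\sum\delta^2/\tau\le3C$. The same holds for downcrossings.

Now let $\delta\le\operatorname{diam}G$, and consider all crossings of the $O(1/\delta)$ intervals $(j\delta,(j+1)\delta)$ that meet $G$. These crossings have disjoint interiors, so their number $N_\delta$ satisfies

$$N_\delta^2\le\Bigl(\sum\tau\Bigr)\Bigl(\sum1/\tau\Bigr)=O(\delta^{-3}).$$

Any interval over which $y$ changes by at least $2\delta$ contains a crossing. So any partition has $O(\delta^{-3/2})$ increments of size in $[2\delta,4\delta)$. Summing over dyadic $\delta$ shows that the $q$-variation is finite for $q>3/2$.

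For (b) we construct a self-affine solution of (2.1) on $[0,1]$.

*The path.* Let $N\ge3$ be odd, and put

$$W:=27N^2,\qquad \ell:=\frac1{3NW},\qquad r:=\frac{(3W)^{-2}}{\ell}=\frac1{81N}.$$

Divide $[1/3,2/3]$ into $N$ equal intervals called *sweeps*, and call their $N-1$ common endpoints *turns*. Let $y_0(t)=t$ on the two outer thirds of $[0,1]$. On successive sweeps let $y_0$ run affinely from $1/3$ to $2/3$ and back, with slopes $N,-N,\dots,N$.

Divide each sweep into $W$ closed *cells* of length $\ell$, and call their endpoints *nodes*. By the contraction principle there is a continuous $y:[0,1]\to[0,1]$ that equals $y_0$ on the outer thirds and satisfies, on each cell $[c,c+\ell]$,

$$y(c+\ell t)=y_0(c)\pm\frac{y(t)}{3W}\qquad(0\le t\le1),$$

with the sign of the slope of $y_0$ there.

This $y$ maps the middle third into itself, so $y(t)/t$ and $(1-y(t))/(1-t)$ lie in $[1/2,2]$. Adding increments over whole and partial cells gives two facts about a node $c$.

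(i) If $t\ne c$ lies in a sweep containing $c$, then $(y(t)-y(c))/(t-c)$ has the sign of that sweep's slope and has modulus in $[N/2,2N]$.

(ii) For every $t\in[0,1]$, $|y(t)-y(c)|\le2N|t-c|$.

*The marginal function.* Define $\chi$ on $[0,1]$ as follows. It falls affinely from $0$ to $-1/2$ on $[0,1/6]$. On $[1/6,5/6]$ it is constant except for an upward jump of $1/(N-1)$ at each turn. It falls affinely from $1/2$ to $0$ on $[5/6,1]$.

Let $\sigma$ be the bounded function that equals $\chi$ outside the interiors of the cells and satisfies, in each cell,

$$\sigma(c+\ell t)=\chi(c+\ell t)+r\sigma(t)\qquad(0<t<1).$$

It exists by the contraction principle, with $|\sigma|\le1$ and $|\sigma-\chi|\le r$. Let $\Delta=\Delta(a,s,b)$ be the mean of $\sigma$ on $[s,b]$ minus its mean on $[a,s]$. With $C_0:=12N/\ell$ and $\Lambda:=40NC_0$, we shall prove that

$$e(a,s)+e(s,b)\le36C_0(1+\Lambda)\,e(a,b)+\Lambda\Delta.\tag{4.1}$$

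This is (2.1) for $\theta(t)=\Lambda\int_0^t\sigma$ and $1+\kappa=36C_0(1+\Lambda)$.

*Reduction.* The function $\chi$ is constant inside each cell. Mapping $[0,1]$ onto a cell therefore multiplies every term of (4.1) by $r$. So we may assume that $[a,b]$ lies in no single cell. It then lies in an outer third or has a node in its interior.

For such an interval, (ii) gives $e(a,b)\le2N|y(b)-y(a)|\le2N$. By rescaling, $e\le2N$ on all intervals. Writing $L=b-a$, we claim that

$$e(a,s)+e(s,b)\le C_0L,\qquad\Delta\ge-C_0L.\tag{4.2}$$

If $L\ge\ell/3$, this follows from $e\le2N$ and $|\sigma|\le1$. If $L<\ell/3$, then $[a,b]$ avoids the middle third of every cell. On $[a,b]$ we then have $y=y_0$, and $\sigma(t)+(3+3r/\ell)t$ is nondecreasing. Again (4.2) follows.

If $|y(b)-y(a)|\ge L/6$, then $e(a,b)\ge L/36$, and (4.2) implies (4.1). We may therefore suppose that

$$|y(b)-y(a)|<L/6.\tag{4.3}$$

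*A turn well inside the interval.* There is a turn in $(a,b)$, since otherwise (i) and the identity $y(t)=t$ on the outer thirds would give $|y(b)-y(a)|\ge L/2$. If $a<1/3$ or $b>2/3$, then

$$y(b)-y(a)\ge(1/3-a)_++(b-2/3)_+ .$$

By (4.3), the part of $[a,b]$ outside the middle third thus has length less than $L/6$. In particular $[a,b]\subset[1/6,5/6]$.

Suppose that $I:=[a+L/20,\,b-L/20]$ contains no turn. Let $[u,u']$ be the largest subinterval of $[a,b]$ that contains $I$ and has no turn in its interior. Then $u$ is $a$ or a turn, $u'$ is $b$ or a turn, and at least one of them is a turn.

The part of $[u,u']$ in the middle third lies in one sweep, has a turn as an endpoint, and has length at least $(9/10-1/6)L=11L/15$. Any remaining part lies in an outer third adjoining an increasing sweep. Hence (i) gives $|y(u')-y(u)|\ge11NL/30$. By (ii), each of $|y(u)-y(a)|$ and $|y(b)-y(u')|$ is at most $NL/10$. It follows that $|y(b)-y(a)|\ge NL/6$, contrary to (4.3).

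So there is a turn $c\in I$. A unit upward jump at $c$ contributes $(c-a)/(s-a)$ to the difference of means if $c\le s$, and $(b-c)/(b-s)$ otherwise. In both cases the contribution is at least $1/20$. Since $\chi$ is nondecreasing on $[a,b]$ and $|\sigma-\chi|\le r$,

$$\Delta\ge\frac1{20N}-2r\ge\frac1{40N}.$$

Then $\Lambda\Delta\ge C_0$, and (4.1) follows from (4.2).

*Conclusion.* Theorem 2.1(b) realizes $y$ as the minimizer of a problem on $U=(0,1)$. After $k$ subdivisions there are $(NW)^k$ nonoverlapping intervals in $[1/3,2/3]$, over each of which $y$ changes by $(3W)^{-k}$. Therefore

$$v(y)\ge\frac{\log(NW)}{\log(3W)}=\frac32\cdot\frac{\log 3N}{\log 9N}.$$

This tends to $3/2$ as $N\to\infty$, which proves Theorem 4.1.

## 5. Nonlinear programming: the role of smoothness.

We finally relate these results to the programs discussed at the end of [17]. Consider minimizing $c_0(p,x)$ subject to $c_1(p,x)\in S$, where $S$ is closed and convex and $c=(c_0,c_1)$ has a locally Lipschitzian derivative. Suppose that (QG) holds, and that the generalized Mangasarian-Fromovitz condition holds at $(p_0,y(p_0))$.

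By [17], $y$ is continuous at $p_0$. By [15], near $(p_0,y(p_0))$ the distance from $x$ to the feasible set is at most a constant times $\operatorname{dist}(c_1(p,x),S)$. The functions $c_0(p,\cdot)-\eta(p)-\frac\mu2|\cdot-y(p)|^2$ are uniformly Lipschitzian on $G$ for $p$ near $p_0$, and they are nonnegative at its feasible points. Hence, for large $P$ and after shrinking $U$ and $G$,

$$f:=c_0+P\operatorname{dist}(c_1,S)$$

satisfies (QG) with the same $y$, $\eta$ and $\mu$. As a Lipschitzian convex function of $c$, it also satisfies (WC) for some $\rho$. Thus Theorem 3.2(a) applies.

In nonlinear and semidefinite programming, $S$ is moreover semialgebraic. The next theorem shows that the outcome then depends sharply on the smoothness of $c$. Parts (a) and (b) use Yomdin's method of polynomial approximation [22]. Part (c) adapts Whitney's function that is not constant on an arc of critical points [21].

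**THEOREM 5.1:** *Let $f=H\circ c$ satisfy* (QG)*, where $c:R\times R^n\to R^k$, and $H:R^k\to R$ is Lipschitzian and semialgebraic.*

*a. If $c$ is $C^2$, then $v(y)=1$.*

*b. If in addition the second derivatives of $c$ are locally Hölder continuous, then $y$ has finite length on compact subintervals of $U$.*

*c. For some $n$ there is such an $f$, with $H(a,b)=a+|b|$ and $c$ of class $C^{1,1}$, for which $\dim y(U)=v(y)=2$.*

PROOF: Fix a compact interval $J\subset U$. The map $z(t):=(t,y(t))$ is continuous by [17]. Call a closed interval $I\subset J$ an *$r$-piece* if $z(I)$ has diameter at most $r$. Let $N(r)$ be the least number of $r$-pieces into which $J$ can be divided. We consider only $r$ smaller than the distance from $y(J)$ to the boundary of $G$.

Given an $r$-piece $I$ and $t_0\in I$, let $\tilde c$ be the second-order Taylor polynomial of $c$ at $z(t_0)$. For $t\in I$, let $\tilde y(t)$ be the lexicographically least minimizer of $H(\tilde c(t,\cdot))$ on the closed ball of radius $r$ about $y(t_0)$. This ball contains $y(t)$, and on it $|f-H\circ\tilde c|=o(r^2)$, uniformly in $I$. So (QG) gives

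$$|\tilde y(t)-y(t)|\le\delta(r),\qquad\delta(r)=o(r).$$

If the second derivatives have Hölder order $\nu$, we can take $\delta(r)=Cr^{1+\nu/2}$.

All the maps $\tilde y$ belong to one semialgebraic family, parametrized by $I$, the ball and the coefficients of $\tilde c$. By the uniform form of the monotonicity theorem [7, Ch. 3], there is a constant $B$ such that each $I$ splits into at most $B$ intervals or points on which every coordinate of $\tilde y$ is monotone. The total variation of $(t,\tilde y(t))$ on $I$ is therefore at most $B'r$, with $B'$ independent of $I$ and $r$.

For (a), fix $\varepsilon\in(0,1)$ and consider $r$ so small that $\delta(r)\le\varepsilon r/8$. Cut an $r$-piece each time $z$ reaches distance $\varepsilon r/2$ from its value at the previous cut. The resulting intervals are $\varepsilon r$-pieces. Over each one except possibly the last, $(t,\tilde y)$ moves by at least $\varepsilon r/4$. Thus

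$$N(\varepsilon r)\le\frac{4B'+1}{\varepsilon}\,N(r).$$

Iterating, and choosing $\varepsilon$ small, we obtain $N(r)=O(r^{-q})$ for every $q>1$. Any partition of $J$ has at most $N(r)$ increments larger than $r$, so summation over dyadic $r$ proves (a).

For (b), let $u$ be a coordinate of $y$. Let $V(\delta)$ be the supremum of $\sum(|u(t_i)-u(t_{i-1})|-\delta)_+$ over partitions of $J$. This is finite for $\delta>0$, and it increases to the total variation of $u$ as $\delta\downarrow0$.

Put $\delta_j:=\delta(2^{-j})$. Joining the approximations above gives a function $\tilde u$ within $\delta_j$ of $u$ that is monotone on each of at most $BN(2^{-j})$ intervals partitioning $J$. Every variation sum for $\tilde u$ equals one with at most $2BN(2^{-j})$ terms. Hence

$$V(2\delta_j)\le\operatorname{Var}\tilde u\le V(2\delta_{j-1})+2BN(2^{-j})(2\delta_{j-1}+2\delta_j).$$

The last terms are summable in $j$, as we see by taking $1<q<1+\nu/2$. This proves (b).

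For (c), take $y$ from Lemma 3.1 with $\beta=\varepsilon=1$, and let $\Gamma:=y([0,1])$. Define $T(y(t)):=t$. Then $|T(x)-T(x')|\le|x-x'|^2$ on $\Gamma$. By Whitney's extension theorem [18, Ch. VI], $T$ extends to a function on $R^n$ whose gradient is Lipschitzian and vanishes on $\Gamma$.

Let $d$ be the regularized distance to $\Gamma$ constructed in the same chapter. It is comparable to $\operatorname{dist}(\cdot,\Gamma)$ and smooth off $\Gamma$, with $j$th derivatives $O(d^{1-j})$. Hence $d^2$ is $C^{1,1}$. Put

$$f(p,x):=d(x)^2+|p-T(x)|.$$

For $p\in(0,1)$ we have $f(p,y(p))=0$. If $y(s)$ is a point of $\Gamma$ nearest to $x$, then $|T(x)-s|=O(d(x)^2)$. Therefore

$$|x-y(p)|^2\le2|x-y(s)|^2+4|s-p|\le Cf(p,x)$$

for a constant $C$. Thus (QG) holds, and $\dim y(U)=v(y)=2$ by (3.1). This finishes the proof.

The example in (c) is equivalent to minimizing $z$ subject to the two inequalities $z\ge d(x)^2\pm(p-T(x))$, which satisfy the Mangasarian-Fromovitz condition everywhere.

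Two questions remain open. We do not know whether the bound $2/\alpha$ of Theorem 3.2 is attained by a single problem when $\kappa\le1$, and we have not determined the extreme variation index for every fixed pair $(n,\kappa)$.
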